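\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\widehat{\rho}}
\begin{document}

\title{\textbf{Exact adaptation to an unknown contamination level in tuning and model selection based on R\'{e}nyi's pseudodistances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators and model selection criteria based on R\'{e}nyi's pseudodistance (RP) depend on a tuning parameter $\alpha$, whose best value depends on the unknown proportion $\eps$ of outliers. In fixed dimension, not knowing $\eps$ has an unavoidable cost. We prove that this cost vanishes in normal regression models whose dimension $d$ tends to infinity, however slowly. Each observation may have its own outlier distribution and the scale is unknown. We construct a data-driven $\alpha$ whose loss is at most $1+o_P(1)$ times the maximal risk of the best $\alpha$ for the true $\eps$. This holds for every sequence $\eps\to0$, including the critical range $\eps\asymp\sqrt{d/n}$. When the scale is known, a second rule attains Hampel's optimal bias--variance bound at all contamination levels simultaneously. In the one-way layout, no estimator can improve on that bound by more than $2\%$, even if it is given $\eps$. Finally, we derive a robust criterion for nested models which is asymptotically efficient whenever $\eps^2$ is negligible with respect to the oracle risk.
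\end{abstract}

\section{Introduction}

Suppose that a regression model has to be chosen and fitted, and that some of the responses may be outliers. Least squares and the Akaike information criterion (AIC) \cite{aka} make the best use of clean data, but a single outlier can ruin them. Robust procedures limit the effect of each observation and pay for it with a larger variance. A tuning parameter sets the balance. Its best value depends on the proportion $\eps$ of outliers, which is unknown and is not identifiable.

Two common sources of robust procedures are the density power divergence (DPD) \cite{bhhj} and R\'{e}nyi's pseudodistance (RP), also called the $\gamma$-divergence \cite{jhhb,fe}. Felipe, Jaenada, Miranda and Pardo \cite{fjmp} used the RP to build an analogue of AIC for independent but not identically distributed observations (i.n.i.d.o.). Their aim was a criterion that competes with likelihood methods in efficiency and resists outliers. Their theory concerns a fixed tuning parameter $\alpha$ and a fixed dimension, while robustness and the choice of $\alpha$ are studied by simulation. Earlier robust criteria with a fixed score function include \cite{rs,bn}. The efficiency of AIC itself, however, is a statement about models of growing dimension, due to Shibata \cite{shi} and Li \cite{li}.

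When $\eps$ is known, the best balance between bias and variance is given by the theory of Hampel \cite{ham} and Rieder \cite{rie}. Rieder, Kohl and Ruckdeschel \cite{rkr} computed the cost of not knowing it. For normal location, every fixed score function loses at least $18\%$ in maximal mean squared error at some contamination level. If full efficiency on clean data is required, the loss is unbounded; see Bickel \cite{bic} and Section 5.

Several ways around this conflict have been explored. Warwick and Jones \cite{wj}, Basak, Basu and Jones \cite{bbj} and Sugasawa and Yonekura \cite{sy} choose $\alpha$ from the data, without a worst-case guarantee under contamination. Gervini and Yohai \cite{gy} and Maronna and Yohai \cite{my} combine high efficiency with a high breakdown point, and Roy et al.\ \cite{roy} study the best trade-off between variance and breakdown point in a large class of divergences. The breakdown point does not control the risk when bias and standard error are comparable. Chen, Gao and Ren \cite{cgr} and Baraud, Birg\'{e} and Sart \cite{bbs} do control the risk without knowing $\eps$, but only up to constant factors. For confidence intervals, even the rate cannot be attained adaptively \cite{lg}.

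This paper shows that the cost of not knowing $\eps$ is asymptotically zero as soon as the dimension $d$ of the regression model diverges. For a correctly specified model with mean vector $\mu$, we give a rule that uses neither $\eps$ nor $\sigma$ and whose one-step RP estimator satisfies
\begin{equation}\label{intro}
\frac1n\sum_{i=1}^n(\widehat\mu_i-\mu_i)^2\le(1+o_P(1))\,\sigma^2\inf_{\alpha>0}\left\{\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}}\,\frac dn+\frac{(1+\alpha)^3}{e\alpha}\,\eps^2\right\}
\end{equation}
for every sequence $\eps\to0$. Up to the factor $\sigma^2$, the expression in braces is the maximal risk of the estimator with fixed $\alpha$. If $\sigma$ is known, a second rule satisfies the same inequality with the infimum taken over \emph{all} score functions. To our knowledge, no earlier procedure attains either bound with constant one at all contamination levels.

The rules do not estimate $\eps$. They select the smallest contamination level that passes a test, in the manner of Lepski \cite{lep}. The tests are related to those of Hausman \cite{hau} and White \cite{whi}, and the fact that a large dimension helps in combining two estimators is familiar from Stein estimation \cite{gs}. Such arguments usually lose a constant factor. The new ingredient is a pair of inequalities which show that contamination escaping the test adds less bias than the oracle already allows for.

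Section 2 describes the tuning problem and proves these inequalities. Section 3 contains the rules and the main theorem. The model selection criterion is studied in Section 4. Section 5 gives two lower bounds, and Section 6 concludes.

\section{The tuning problem for independent but not identically distributed observations}

We observe independent variables
\begin{equation}\label{model}
Y_i=\mu_i+\sigma u_i,\qquad u_i\sim(1-\eps)\mathcal N(0,1)+\eps Q_i,\qquad i=1,\dots,n.
\end{equation}
The vector $\mu\in\mathbb R^n$, the scale $\sigma>0$, the level $\eps\ge0$ and the distributions $Q_i$ are unknown and may change with $n$. Since $Q_i$ depends on $i$, the outliers may be aligned with the design. We write $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The letter $C$ denotes absolute constants unless stated otherwise.

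\begin{definition}
A {\bf score} is a bounded odd function $\psi$ with $E[Z\psi(Z)]=1$. For a function $f$, put $v(f)=E[f(Z)^2]$ and $\gamma(f)=\sup|f|$. The {\bf radius} of the contamination in a linear model of dimension $d$ is $\rho=\eps\sqrt{n/d}$. The {\bf maximal risk} of $\psi$ is
\begin{equation}\label{maxrisk}
\sigma^2\Big\{v(\psi)\frac dn+\gamma(\psi)^2\eps^2\Big\}=\sigma^2\frac dn\big\{v(\psi)+\rho^2\gamma(\psi)^2\big\}.
\end{equation}
\end{definition}

This is the usual sum of variance and maximal squared bias \cite{rie}. If the model contains the constants, it is attained by placing all the outliers at a maximizer of $\psi$; see Lemma \ref{expansion} below.

Given a family of scores, let $\psi_\rho$ be the member that minimizes (\ref{maxrisk}). It is the choice of an oracle who knows $\eps$ but not the $Q_i$. We set
$$v_\rho=v(\psi_\rho),\qquad\gamma_\rho=\gamma(\psi_\rho),\qquad\beta(\rho)=\rho\gamma_\rho,\qquad M(\rho)=v_\rho+\beta(\rho)^2,$$
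with $v_0=M(0)=1$ and $\beta(0)=0$. The Cauchy--Schwarz inequality gives $M(\rho)\ge1+\rho^2$. In both families below, $v_\rho$ increases continuously from $1$ to a finite limit, and $\gamma_\rho$ decreases continuously to a positive limit.

\subsection{Example: The RP scores}

In normal regression, the RP estimating equation for the coefficients \cite{fjmp} corresponds to the score
$$\psi(z)=(1+\alpha)^{3/2}ze^{-\alpha z^2/2},\qquad v=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}},\qquad\gamma^2=\frac{(1+\alpha)^3}{e\alpha}.$$
The DPD leads to the same score, so our results cover it too. We have
$$\frac{d\log v}{d\alpha}=\frac{3\alpha}{(1+\alpha)(1+2\alpha)},\qquad\frac{d\log\gamma^2}{d\alpha}=-\frac{1-2\alpha}{\alpha(1+\alpha)}.$$
Hence the oracle uses the unique $\alpha\in(0,1/2)$ such that
\begin{equation}\label{rhoalpha}
\rho^2=\frac{3e\alpha^3}{(1+2\alpha)^{5/2}(1-2\alpha)},\qquad\text{and}\qquad\frac{d\log\rho^2}{d\alpha}=\frac{3-3\alpha+2\alpha^2}{\alpha(1-4\alpha^2)}>0.
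\end{equation}
In particular $\gamma_\rho\ge\sqrt{27/(4e)}>1.575$. Comparison with a fixed $\alpha$ gives
\begin{equation}\label{rough}
\beta(\rho)^2\le M(\rho)-1\le C(\alpha^2+\rho^2/\alpha),\qquad0<\alpha\le1/2.
\end{equation}

The next two lemmas involve the same constant $g=1.46$. The first says that the oracle's bias grows at least at rate $g$. The second will imply that undetected contamination produces bias at most at rate $g$.

\begin{lemma}\label{slope}
For the RP scores, $\beta'(\rho)\ge g$ for every $\rho>0$.
\end{lemma}

\begin{proof}
The derivatives above give
$$\beta'=\gamma\Big(1+\frac{d\log\gamma}{d\log\rho}\Big)=\gamma\,\frac{2(1+\alpha)+3\alpha^2(1-2\alpha)}{3-\alpha^2(1-2\alpha)}.$$
Bound the denominator by $3$, square, and drop the square of $3\alpha^2(1-2\alpha)$. Then
$$\frac{9e}4(\beta')^2\ge\frac{(1+\alpha)^4(1+\alpha+3\alpha^2-6\alpha^3)}{\alpha}=\frac1\alpha+5+13\alpha+\alpha^2q(\alpha),$$
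where $q(\alpha)=16-\alpha-23\alpha^2-21\alpha^3-6\alpha^4$.

If $\alpha\le1/4$, then $\alpha^2q(\alpha)\ge13.96\alpha^2\ge13.96(0.46\alpha-0.0529)$. The right-hand side is therefore at least $5+2\sqrt{19.42}-0.739>13.07$.

On $[1/4,1/2]$ the function $\alpha^2q(\alpha)$ is log-concave and exceeds $0.87$ at both endpoints. The right-hand side is then at least $5+2\sqrt{13}+0.87>13.07$. Since $9eg^2/4<13.04$, the lemma follows.
\end{proof}

For $z\ge0$ put
$$\varphi_\rho(z)=\min\{g,\ \psi_\rho(z)+\gamma_\rho-g,\ 30z\},$$
and extend $\varphi_\rho$ to an odd function. Define
$$\kappa_\rho=E[Z\varphi_\rho(Z)],\qquad g_\rho=g/\kappa_\rho,\qquad\chi_\rho=\psi_\rho-\varphi_\rho/\kappa_\rho.$$
The function $\chi_\rho$ is a difference of two scores, so $E[Z\chi_\rho(Z)]=0$.

\begin{lemma}\label{anchor}
For every $\rho>0$,
$$\sup|\psi_\rho-\chi_\rho|\le g_\rho\le g\qquad\text{and}\qquad\sup|\chi_\rho|\le\gamma_\rho-g_\rho.$$
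\end{lemma}

\begin{proof}
We omit the index $\rho$ from $\psi,\varphi,\chi,\gamma,\kappa$. It suffices to show $\kappa\ge1$. Indeed, for $z\ge0$ we have $\min\{g,\psi\}\le\varphi\le\psi+\gamma-g$, and $\kappa\ge1$ then gives $-(\gamma-g)\le\chi\le\gamma-g/\kappa$.

Let $U$ have density $ue^{-u^2/2}$ on $(0,\infty)$ and let $\nu=\sqrt{\pi/2}=1.25331\ldots$ Then $E\psi(U)=\nu$ and $E\varphi(U)=\kappa\nu$. The term $30z$ in the definition of $\varphi$ lowers $E\varphi(U)$ by at most $E(g-30U)_+\le g^3/5400<0.0006$. With $\ell=2g-\gamma$,
$$\min\{g,\psi+\gamma-g\}=g-(\ell-\psi)_+=\psi+\gamma-g-(\psi-\ell)_+.$$
It is therefore enough to prove one of the inequalities
\begin{equation}\label{either}
E(\ell-\psi(U))_+\le0.206,\qquad E(\psi(U)-\ell)_+\le\gamma-g-0.0006.
\end{equation}

Suppose first that $\alpha\le0.3$. The variance of $\psi(U)$ is $V=2(1+\alpha)^3/(1+2\alpha)^2-\pi/2$, and
$$E(\ell-\psi(U))_+\le\tfrac12\big\{\sqrt{V+(\ell-\nu)^2}+\ell-\nu\big\}.$$
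This is at most $a=0.206$ if $V\le4a(a-\ell+\nu)$, and hence if $V\le0.824(\gamma-1.461)$. At $\alpha=0.3$ the two sides are $0.1456\ldots$ and $0.1486\ldots$ Moreover, $\gamma>1.64$ on $(0,0.3]$, so
$$\frac d{d\alpha}(0.824\gamma-V)=\frac{1-2\alpha}{1+\alpha}\Big\{\frac{2(1+\alpha)^3}{(1+2\alpha)^3}-\frac{0.412\gamma}\alpha\Big\}<0.$$
The first inequality in (\ref{either}) thus holds on $(0,0.3]$.

Suppose now that $0.3\le\alpha<0.5$. Then $1.575<\gamma<1.6414$ and $0.778<\ell/\gamma<1$. Write $\psi(U)=\gamma F(\sqrt\alpha U)$ with $F(t)=te^{(1-t^2)/2}$. Because $xe^{-x}\le1/e$, the density of $\sqrt\alpha U$ is at most $2/(et)$. Therefore
$$E(\psi(U)-\ell)_+\le\gamma I(\ell/\gamma),\qquad I(\lambda)=\frac2e\int_0^\infty(F(t)-\lambda)_+\frac{dt}t.$$
The equation $F(t)=0.778$ has roots $t_1\approx0.54847$ and $t_2\approx1.53663$, and
$$I(0.778)=\frac2e\Big\{\sqrt{2\pi e}\,\big(\Phi(t_2)-\Phi(t_1)\big)-0.778\log\frac{t_2}{t_1}\Big\}<0.1085.$$
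As $I$ is convex and $I(1)=0$, we get $I(\lambda)\le0.49(1-\lambda)$ on $[0.778,1]$. Hence $E(\psi(U)-\ell)_+\le0.98(\gamma-g)$. Since $\gamma-g>0.115$, the second inequality in (\ref{either}) holds.
\end{proof}

\subsection{Example: All scores and Hampel's bound}

For $c>0$ let $H_c(z)=\max\{-c,\min\{z,c\}\}$ and
$$p=2\Phi(c)-1,\qquad K=E(|Z|-c)_+=2\phi(c)-c(1-p).$$
Then $E[ZH_c(Z)]=p$ and $v(H_c)=p-cK$. Given $\rho>0$, choose $c$ so that $\rho^2=K/c$. Every score satisfies
$$1=E[Z\psi(Z)]\le\sqrt{(p-cK)v(\psi)}+K\gamma(\psi)\le\sqrt p\,\sqrt{v(\psi)+\rho^2\gamma(\psi)^2},$$
with equality for $\psi=H_c/p$. So in the family of all scores the oracle uses the Huber score
$$\psi_\rho=H_c/p,\qquad\gamma_\rho=c/p,\qquad M(\rho)=M_H(\rho):=1/p.$$
This is classical \cite{ham,rie}, and we call $M_H$ Hampel's bound. It lies below the RP bound, so (\ref{rough}) holds for it too. The following inequality replaces Lemmas \ref{slope} and \ref{anchor}.

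\begin{lemma}\label{curv}
For the Huber scores, $\frac d{d\rho}(\rho\gamma_\rho^2)\ge v_\rho$. Consequently,
\begin{equation}\label{key}
\rho'\gamma_{\rho'}^2+(\rho-\rho')v_{\rho'}\le\rho\gamma_\rho^2,\qquad0<\rho'\le\rho.
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi=\phi(c)$, $x=c^2$ and $w=1-2c\phi/p$. Then
$$\frac{d\log\gamma}{dc}=\frac wc,\qquad\frac{d\log\rho}{dc}=-\frac\phi{cK},\qquad\frac v{\gamma^2}=1-p\Big(1-\frac wx\Big).$$
So $d(\rho\gamma^2)/d\rho=\gamma^2(1-2wK/\phi)$, and we have to show that
\begin{equation}\label{toshow}
\frac{2\phi p}K\ge\frac{4w}{1-w/x}.
\end{equation}

We have $p=2c\phi(1+xT)$ with $T(x)=\sum_{j\ge0}x^j/(2j+3)!!$. Comparing coefficients gives $1+xT-T=2(T+xT')$ and $T'\ge T/5$. The right-hand side of (\ref{toshow}) is therefore
$$\frac{2xT}{T+xT'}\le\frac{2x}{1+x/5}.$$

Let $y=(c+\sqrt{c^2+4})/2$, so that $c=y-1/y$. Birnbaum's inequality \cite{bir}, $1-\Phi(c)\ge\phi/y$, gives $K\le2\phi/y^2$. The left-hand side of (\ref{toshow}) is thus at least $py^2$.

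Jensen's inequality gives $p\ge c\sqrt{2/\pi}\,e^{-x/6}$, and $y^2/c=y^3/(y^2-1)\ge3\sqrt3/2$. Hence $py^2\ge2.07\,xe^{-x/6}$. This suffices for $x\le3$, because there $(1+x/5)e^{-x/6}>0.97$ by log-concavity. For $x\ge3$ we have $p>0.9$ and $y^2=x+2-y^{-2}\ge x+1.5$, and $0.9(x+1.5)\ge2x/(1+x/5)$.

This proves (\ref{toshow}). Inequality (\ref{key}) follows by integration, since $v_\rho$ is increasing.
\end{proof}

\section{Tuning without knowledge of the contamination level}

Consider $l$ candidate models, given by linear subspaces $S_1,\dots,S_l$ of $\mathbb R^n$ with dimensions $d_m$ and orthogonal projections $P_m$. The case $l=1$ is allowed, and $\mu$ need not belong to any of them. Put
$$a_m=\sqrt{d_m/n},\qquad\rho_m=\eps/a_m,\qquad r_m=a_m+\eps,\qquad d_*=\min_md_m,\qquad r_*=\min_mr_m.$$

We use one-step estimators with sample splitting, as in \cite{sch}. Divide the indices into two fixed halves $I_1$ and $I_2$. For $i$ in either half, let $\widetilde\mu_i$ and $\widetilde\sigma_i>0$ be pilot estimates of $\mu_i$ and $\sigma$ computed from the other half. Write
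$$t_i=\frac{\widetilde\mu_i-\mu_i}\sigma,\qquad s_i=\frac{\widetilde\sigma_i}\sigma,\qquad\omega_i=\min\{t_i^2,|t_i|\},\qquad\bar\sigma=\max_i\widetilde\sigma_i.$$
We work under the following conditions, as $n\to\infty$.

\begin{description}
\item[C1.] $\eps\to0$.
\item[C2.] $d_*\to\infty$, $\ \sum_me^{-\sqrt{d_m}}=O(1)$, and $h:=\max_md_m^{-1}\sum_i(P_m)_{ii}^2\to0$.
\item[C3.] $\eta:=\|\omega\|+\max_i(s_i-1)^2=o_P(r_*)$.
\end{description}

No relation between $\eps$ and $d_m/n$ is assumed. The number $h$ lies between $\max_md_m/n$ and the largest leverage. Condition {\bf C3} asks, roughly, for a pilot error of smaller order than the \emph{square root} of the final error. It is verified in Section \ref{pilots}.

Define the residuals and the pseudo-observations \cite{hub} by
$$\widehat u_i=\frac{Y_i-\widetilde\mu_i}{\widetilde\sigma_i},\qquad Y_i^\rho=\widetilde\mu_i+\widetilde\sigma_i\psi_\rho(\widehat u_i).$$
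The one-step estimator with score $\psi_\rho$ in model $m$ is $P_mY^\rho$. We search for $\rho$ in the grid
$$\mathcal G=\{j/J:\ 1\le j\le J^2\},\qquad J=\lceil\log\min\{d_*,1/h\}\rceil.$$

\begin{definition}\label{rules}
The {\bf RP rule} uses the RP scores. It accepts $\rho\in\mathcal G$ for model $m$ if
\begin{equation}\label{ruleR}
\big\|P_m\big(\widetilde\sigma_i\chi_\rho(\widehat u_i)\big)_{i\le n}\big\|^2\le\bar\sigma^2\,\frac{d_m}n\,\big\{v(\chi_\rho)+\rho^2(\gamma_\rho-g_\rho)^2\big\}.
\end{equation}
The {\bf Huber rule} uses the Huber scores. It accepts $\rho\in\mathcal G$ for model $m$ if
\begin{equation}\label{ruleH}
\frac1n\sum_{i=1}^n\psi_\rho(\widehat u_i)^2\le v_\rho+\rho\sqrt{\frac{d_m}n}\,(\gamma_\rho^2-v_\rho).
\end{equation}
In both cases $\hr_m$ is the smallest accepted value, or $J$ if none is accepted. The {\bf adaptive estimator} is $\widehat\mu_m=P_mY^{\hr_m}$.
\end{definition}

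For the RP rule, the selected $\alpha$ is obtained from $\hr_m$ through (\ref{rhoalpha}). We can now state the main result.

\begin{theorem}\label{main}
Assume {\bf C1}--{\bf C3}.

(a) For the RP rule, with $M$ the oracle bound of the RP scores,
\begin{equation}\label{mainineq}
\|\widehat\mu_m-\mu\|^2\le\|\mu-P_m\mu\|^2+(1+o_P(1))\,\sigma^2\frac{d_m}n\,M(\rho_m)\qquad\text{uniformly in }m.
\end{equation}

(b) Suppose also that $\max_i|s_i-1|=o_P(r_*)$, which is the case if $\sigma$ is known and $\widetilde\sigma_i=\sigma$. Then the Huber rule satisfies (\ref{mainineq}) with Hampel's bound $M=M_H$.
\end{theorem}

Part (a) contains (\ref{intro}). In part (b), one estimator has the least squares risk $\sigma^2d/n$ when $\eps^2\ll d/n$, the maximal risk $\frac\pi2\sigma^2\eps^2$ of the median when $\eps^2\gg d/n$, and Hampel's optimal value at every level in between.

We first prove an expansion. By rescaling, we take $\sigma=1$ in all remaining proofs. Generate $u_i$ from a standard normal variable $\xi_i$, which is replaced with probability $\eps$ by an independent draw from $Q_i$. Let $\mathcal F$ be the set of functions $\psi_\rho$, $\rho\in\mathcal G$, together with the $\chi_\rho$ in the RP case. For a bounded odd function $f$, put $f(\xi)=(f(\xi_i))_{i\le n}$, $\kappa(f)=E[Zf(Z)]$ and
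$$W_i(f)=\kappa(f)t_i+s_if(\widehat u_i),\qquad b_i(f)=\eps s_i\int f\Big(\frac{u-t_i}{s_i}\Big)dQ_i(u).$$
Thus $Y^\rho=\mu+W(\psi_\rho)$, and the left-hand side of (\ref{ruleR}) is $\|P_mW(\chi_\rho)\|^2$.

\begin{lemma}\label{expansion}
Under {\bf C1}--{\bf C3}, uniformly in $m$ and $f\in\mathcal F$,
\begin{align}
&\|P_m\{W(f)-f(\xi)-b(f)\}\|=o_P(r_m),\label{e1}\\
&\|P_mf(\xi)\|^2=\{v(f)+o_P(1)\}a_m^2,\qquad|\langle\mu-P_m\mu,f(\xi)\rangle|\le o_P(1)\,a_m\|\mu-P_m\mu\|,\label{e2}\\
&\|P_mW(f)\|=\big\{v(f)a_m^2+\|P_mb(f)\|^2\big\}^{1/2}+o_P(r_m).\label{e3}
\end{align}
\end{lemma}

\begin{proof}
On the grid we have $\alpha\ge J^{-2/3}/C$ for the RP scores, and $J^{-2}/C\le c\le J^2$ for the Huber scores. It follows that every $f\in\mathcal F$ is Lipschitz and satisfies, almost everywhere,
$$|f(z)|\le C(1+|z|),\qquad|f(z)|+(1+|z|)|f'(z)|\le L:=CJ^2.$$
In particular $v(f)\le C$, and for $s\in[1/2,2]$,
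\begin{equation}\label{lip}
\big|sf\big((z-t)/s\big)-f(z)\big|\le CL\big(\min\{|t|,1\}+|s-1|\big).
\end{equation}
By the choice of $J$, any power of $L$ times a positive power of $h$ or of $1/d_*$ tends to zero.

We use Talagrand's inequality \cite{tal} in the following form. If $X$ has independent coordinates bounded by $CL$ and $P$ is an orthogonal projection, then for $x\ge1$,
\begin{equation}\label{tal}
\Pr\Big(\big|\,\|PX\|-(E\|PX\|^2)^{1/2}\big|>CL\sqrt{x/n}\Big)\le Ce^{-x}.
\end{equation}
If $X$ is also centered and $y$ is fixed, Hoeffding's inequality gives $|\langle y,X\rangle|\le CL\|y\|\sqrt{x/n}$ outside an event of probability $2e^{-x}$. For model $m$ we take $x=2\sqrt{d_m}$, so that $\sqrt{x/n}\le2d_*^{-1/4}a_m$. The exceptional probabilities, summed over $m$ and $f$, are $O(J^2e^{-\sqrt{d_*}})=o(1)$. Taking $X=f(\xi)$ proves (\ref{e2}).

For (\ref{e1}), we treat each half separately and condition on the other one. Denote this conditional expectation by $E_i$. The $t_i$ and $s_i$ of the half under study are then fixed, and we may assume $s_i\in[1/2,2]$. Write
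$$W_i(f)-f(\xi_i)-b_i(f)=D_i+\zeta_i,\qquad D_i=E_iW_i(f)-b_i(f).$$
Here $D_i=\kappa(f)t_i+(1-\eps)G(t_i,s_i)$, where
$$G(t,s)=sEf\big((Z-t)/s\big)=s^2\int f(y)\phi(sy+t)\,dy.$$
Since $|f(y)|\le C(1+|y|)$, the second derivatives of $G$ are bounded by an absolute constant on $[-1,1]\times[1/2,2]$. Also $G(0,s)=0$ and $\partial_tG(0,1)=-\kappa(f)$. Therefore $|\kappa(f)t+G(t,s)|$ is at most $C(t^2+|t||s-1|)$ for $|t|\le1$. For $|t|>1$ it is at most $C|t|$. This gives $|D_i|\le C\{\omega_i+(s_i-1)^2+\eps^2\}$, so
$$\|D\|\le C(\eta+\eps^2)=o_P(r_*).$$

The $\zeta_i$ of one half are conditionally independent, centered and bounded by $CL$. By (\ref{lip}), $E_i\zeta_i^2\le CL^2\{\eps+\omega_i+(s_i-1)^2\}$. The Cauchy--Schwarz inequality gives
$$\frac1n\sum_i(P_m)_{ii}E_i\zeta_i^2\le CL^2\sqrt h\,a_m(\eps+\eta)=o_P(r_m^2).$$
Applying (\ref{tal}) conditionally to each half, we get $\|P_m\zeta\|=o_P(r_m)$. This proves (\ref{e1}).

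For (\ref{e3}) it remains to show that $\langle P_mb(f),f(\xi)\rangle=o_P(r_m^2)$. The vector $b^0$ with coordinates $\eps\int f\,dQ_i$ is not random, so
$$|\langle P_mb^0,f(\xi)\rangle|\le CL^2d_*^{-1/4}\eps a_m=o(r_m^2)$$
with probability tending to one. By (\ref{lip}), $\|b(f)-b^0\|\le CL\eps\sqrt\eta$. Since $\|P_mf(\xi)\|=O_P(a_m)$ and $a_m\le h^{1/4}r_m^{1/2}$,
$$|\langle b(f)-b^0,P_mf(\xi)\rangle|=O_P(Lh^{1/4}r_m^2)=o_P(r_m^2).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $B_m(f)=\|P_mb(f)\|/a_m$. This is a seminorm in $f$, and
\begin{equation}\label{trivial}
B_m(f)\le\bar\sigma\rho_m\sup|f|,\qquad\bar\sigma=1+o_P(1).
\end{equation}
Write $\hr=\hr_m$. We show that the selected score is as good as the oracle's in variance and in bias separately. That is, uniformly in $m$,
\begin{equation}\label{both}
v_{\hr}\le v_{\rho_m}+o_P(1),\qquad B_m(\psi_{\hr})\le\beta(\rho_m)+o_P(1+\rho_m).
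\end{equation}
By (\ref{e3}), this gives $\|\widehat\mu_m-P_m\mu\|/a_m\le\sqrt{M(\rho_m)}+o_P(1+\rho_m)$. Since $M(\rho)\ge1+\rho^2$, the theorem then follows from Pythagoras' identity.

\emph{The Huber statistic.} The function $E\psi_\rho((Z-t)/s)^2$ is even in $t$. Differentiating the normal density as above shows that it equals $v_\rho+O(t^2+|s-1|)$, uniformly in $\rho$. Moreover, $\|t\|^2\le\eta+\eta^2$. By Hoeffding's inequality on each half, the left-hand side of (\ref{ruleH}) differs from $n^{-1}\sum_iE_i\psi_\rho(\widehat u_i)^2$ by $O_P(L^2d_*^{1/4}n^{-1/2})$, uniformly over $\mathcal G$. Under the assumption of part (b), we obtain
\begin{equation}\label{stat}
\frac1n\sum_i\psi_\rho(\widehat u_i)^2=v_\rho+\eps(q_\rho-v_\rho)+o_P(r_*),
\end{equation}
where
$$q_\rho=\frac1n\sum_i\int\psi_\rho\Big(\frac{u-t_i}{s_i}\Big)^2dQ_i(u)\le\gamma_\rho^2.$$

\emph{Variance.} Fix $\lambda>0$ and $T<\infty$. For each $m$ with $\rho_m\le T$, and for large $n$, take a grid point $\rho\in[\rho_m+\lambda,\rho_m+2\lambda]$.

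For the RP rule, (\ref{e3}), (\ref{trivial}) and Lemma \ref{anchor} bound the left-hand side of (\ref{ruleR}) by
$$a_m^2\big\{v(\chi_\rho)+\rho_m^2(\gamma_\rho-g_\rho)^2+o_P(1)\big\},$$
and $\gamma_\rho-g_\rho>0.115$. For the Huber rule, (\ref{stat}) bounds the left-hand side of (\ref{ruleH}) by
$$v_\rho+a_m\big\{\rho_m(\gamma_\rho^2-v_\rho)+o_P(1)\big\},$$
and $\gamma_\rho^2-v_\rho\ge\gamma_{T+2\lambda}^2-v_{T+2\lambda}>0$.

In both cases, with probability tending to one, $\rho$ is accepted for all these $m$, and so $v_{\hr}\le v_{\rho_m+2\lambda}$. If $\rho_m>T$, then $v_{\hr}\le v_{\rho_m}+v_\infty-v_T$. The function $v_\rho$ is uniformly continuous. Letting $\lambda\to0$ and $T\to\infty$ proves the first part of (\ref{both}).

\emph{Bias.} If $\hr\ge\rho_m$, the second part of (\ref{both}) follows from (\ref{trivial}), because $\gamma_\rho$ is decreasing and $\beta(\rho)\le C(1+\rho)$. The same holds if $\hr=J$, because $\gamma_J\to\inf_\rho\gamma_\rho$. We may therefore assume that $\hr<\rho_m$ and that $\hr$ is accepted. This is the case in which part of the contamination has escaped detection.

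For the RP rule, (\ref{ruleR}) and (\ref{e3}) give
$$\big\{v(\chi_{\hr})+B_m(\chi_{\hr})^2\big\}^{1/2}\le\bar\sigma\big\{v(\chi_{\hr})+\hr^{\,2}(\gamma_{\hr}-g_{\hr})^2\big\}^{1/2}+o_P(1+\rho_m).$$
The square root on the right is at most $C(1+\rho_m)$. Squaring, we get
$$B_m(\chi_{\hr})\le\hr(\gamma_{\hr}-g_{\hr})+o_P(1+\rho_m).$$
By Lemma \ref{anchor} and (\ref{trivial}), $B_m(\psi_{\hr}-\chi_{\hr})\le\bar\sigma\rho_mg_{\hr}$. Adding the two bounds and using Lemma \ref{slope},
$$B_m(\psi_{\hr})\le\beta(\hr)+g(\rho_m-\hr)+o_P(1+\rho_m)\le\beta(\rho_m)+o_P(1+\rho_m).$$

For the Huber rule, (\ref{ruleH}), (\ref{stat}) and (\ref{key}) give
$$\rho_mq_{\hr}\le\hr\gamma_{\hr}^2+(\rho_m-\hr)v_{\hr}+o_P(1+\rho_m)\le\rho_m\gamma_{\rho_m}^2+o_P(1+\rho_m).$$
Jensen's inequality, applied to each $Q_i$, gives $B_m(\psi_{\hr})^2\le\bar\sigma^2\rho_m^2q_{\hr}$. Hence $B_m(\psi_{\hr})^2\le\beta(\rho_m)^2+o_P((1+\rho_m)^2)$. This completes the proof of (\ref{both}).
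\end{proof}

\subsection{Example: Pilot estimators for linear and nonparametric regression}\label{pilots}

Simple pilots satisfy {\bf C3}, whatever the distributions $Q_i$.

\begin{proposition}\label{pilot}
Assume {\bf C1} and {\bf C2}. Then {\bf C3} holds in each of the following cases.

(i) The mean $\mu$ lies in a known space $S$ of dimension $\bar d$. For fixed $q\in(2,3]$ and $\Lambda$, we have $(\bar d/n)^{q/2}=o(d_*/n)$ and
\begin{equation}\label{design}
\Big(\frac1n\sum_{i=1}^n|x_i|^q\Big)^{1/q}\le\Lambda\Big(\frac1n\sum_{i\in I_j}x_i^2\Big)^{1/2},\qquad x\in S,\ j=1,2.
\end{equation}
The pilots are the least absolute deviations fit on a half, and its median absolute residual on that half divided by $\Phi^{-1}(3/4)$.

(ii) Let $k/\log n\to\infty$ and $1/k=o(r_*)$. Call two indices neighbors if their means differ by at most $\Lambda\sigma k^{-1/2}$, with $\Lambda$ fixed. Each $i$ has $k$ known neighbors in the other half, and each half contains at least $n/10$ known disjoint pairs of neighbors. The pilots are the median of the $k$ neighboring responses, and the median of $|Y_j-Y_{j'}|$ over the pairs divided by $\sqrt2\,\Phi^{-1}(3/4)$.
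\end{proposition}

\begin{proof}
(i) Let $\delta=\eps+\sqrt{\bar d/n}$. On a half $I$, the error $\widehat x$ of the fit minimizes over $S$ the convex function $G(x)=n^{-1}\sum_{i\in I}(|u_i-x_i|-|u_i|)$. We have
$$E(|Z-x|-|Z|)\ge\min\{x^2,|x|\}/C\ge(x^2-|x|^q)/C.$$
So on the sphere $n^{-1}\sum_{i\in I}x_i^2=a^2$, with $a$ small,
$$EG(x)\ge(a^2-\Lambda^qa^q)/C-\eps a.$$
By symmetrization and contraction, $E\sup|G-EG|\le Ca\sqrt{\bar d/n}$ on this sphere. If $a$ is a large multiple of $\delta$, then $G>0=G(0)$ on the sphere with probability close to one. Convexity and (\ref{design}) now give $n^{-1}\sum_{i\le n}|\widehat x_i|^q=O_P(\delta^q)$. Since $\omega_i^2\le|t_i|^q$, we obtain $\|\omega\|=O_P(\delta^{q/2})$.

Let $\tau=\delta^{q/(q+1)}$. The proportion of indices with $|\widehat x_i|>\tau$ or $u_i\ne\xi_i$ is $O_P(\tau)$. Comparison with the empirical quantiles of the $|\xi_i|$ gives $\max_i|s_i-1|=O_P(\tau)$. As $\tau^2\le\delta^{q/2}$, it follows that $\eta=O_P(\delta^{q/2})=o_P(r_*)$.

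(ii) Hoeffding's inequality gives
$$\Pr(|t_i|>\Lambda k^{-1/2}+C\eps+x)\le2e^{-kx^2/C},\qquad0\le x\le1.$$
With probability tending to one, none of these events occurs for $x=1$. Integrating the tail up to $x=1$ then gives $n^{-1}\sum_it_i^4=O_P(\eps^4+k^{-2})$. The differences $Y_j-Y_{j'}$ are independent. Except with probability $2\eps$, each is normal with variance $2$ and mean at most $\Lambda k^{-1/2}$ in absolute value. Hence $\max_i|s_i-1|=O_P(\eps+k^{-1/2})$, and $\eta=O_P(\eps^2+1/k)=o_P(r_*)$.
\end{proof}

Case (i) covers the multiple linear regression model. By the standard bounds for norms of Gaussian matrices, (\ref{design}) holds with probability tending to one for a Gaussian design with $\bar d\le n^{2/q}$. For a single correct model, any $d\to\infty$ with $d\le n^{1-\delta}$, $\delta>0$ fixed, is therefore allowed.

Case (ii) covers the balanced one-way layout with $d\to\infty$ cells and $n/(d\log n)\to\infty$. With $k=\lceil\sqrt n\rceil$ and the odd and even indices as halves, it also covers $\mu_i=F(i/n)$ for any $F$ that is H\"older continuous of order $1/2$. The candidates may then be any spaces satisfying {\bf C2}, such as trigonometric spaces of dimension $o(n)$ or polynomial spaces of dimension $o(\sqrt n)$.

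\section{Model selection criterion for nested models}

Suppose now that $S_1\subsetneq\dots\subsetneq S_l$, so that the sum in {\bf C2} is automatically bounded. The risk of least squares in model $m$ on \emph{clean} data, and the oracle risk, are
$$R_m=\|\mu-P_m\mu\|^2+\sigma^2d_m/n,\qquad R^*=\min_mR_m.$$
A criterion is asymptotically efficient, in the sense of \cite{shi,li}, if its loss is at most $(1+o_P(1))R^*$.

Each model has its own tuning parameter, and values of the RP objective function for different $\alpha$ are not comparable. We therefore compare the models in pairs, as in \cite{bbs}, using the tuning of the larger one.

\begin{definition}
For $m<k$ let
$$\Delta(m,k)=\|(P_k-P_m)Y^{\hr_k}\|^2-\bar\sigma^2(1+v_{\hr_k})\frac{d_k-d_m}n,$$
and put $\Delta(k,m)=-\Delta(m,k)$ and $\Delta(m,m)=0$. The {\bf adaptive criterion} selects a minimizer $\widehat m$ of $\max_k\Delta(m,k)$.
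\end{definition}

If the score is replaced by $\psi(z)=z$, this is Mallows' $C_p$, that is, AIC with a plugged-in scale.

\begin{theorem}\label{select}
There is an absolute constant $C$ such that, under the assumptions of either part of Theorem \ref{main} and for every $\lambda\in(0,1)$,
$$\Pr\Big(\|\widehat\mu_{\widehat m}-\mu\|^2\le(1+\lambda)R^*+C\lambda^{-2}\sigma^2\eps^2\Big)\longrightarrow1.$$
In particular, the criterion is asymptotically efficient whenever $\sigma^2\eps^2=o(R^*)$.
\end{theorem}

\begin{proof}
Let $m<k$, $\Pi=P_k-P_m$ and $f=\psi_{\hr_k}$. We have $\Pi\mu=(\mu-P_m\mu)-(\mu-P_k\mu)$ and $\|\Pi f(\xi)\|^2=\|P_kf(\xi)\|^2-\|P_mf(\xi)\|^2$. So (\ref{e2}) gives, uniformly in $m$ and $k$,
$$\|\Pi(\mu+f(\xi))\|^2=\|\Pi\mu\|^2+v(f)\frac{d_k-d_m}n+o_P(R_m+R_k).$$

Fix $\alpha\in(0,1/2]$. The following bounds hold for all $m$ and $k$ with probability tending to one. The last display is at most $C(R_m+R_k)$. By (\ref{e1}), (\ref{both}) and (\ref{rough}),
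$$\|\Pi\{Y^{\hr_k}-\mu-f(\xi)\}\|^2\le\{a_k\beta(\rho_k)+o_P(r_k)\}^2\le C(\alpha^2R_k+\eps^2/\alpha).$$
Also $R_m-R_k=\|\Pi\mu\|^2-(d_k-d_m)/n$. Expanding the square in $\Delta$, and using $2xy\le\alpha x^2+y^2/\alpha$ for the cross term, we obtain
$$|\Delta(m,k)-(R_m-R_k)|\le\theta(R_m+R_k)+\Gamma,\qquad\theta=C\alpha,\quad\Gamma=C\eps^2/\alpha^2.$$
By antisymmetry this also holds for $m\ge k$.

Take $\alpha$ so small that $\theta\le1/2$, and let $R_{m^*}=R^*$. Then
$$(1-\theta)R_{\widehat m}-(1+\theta)R^*-\Gamma\le\Delta(\widehat m,m^*)\le\max_k\Delta(m^*,k)\le2\theta R^*+\Gamma.$$
Hence $R_{\widehat m}\le(1+8\theta)R^*+4\Gamma$. By Theorem \ref{main} and (\ref{rough}),
$$\|\widehat\mu_{\widehat m}-\mu\|^2\le(1+C\alpha^2)R_{\widehat m}+C\eps^2/\alpha.$$
It remains to take $\alpha$ equal to a small absolute multiple of $\lambda$.
\end{proof}

The criterion does not depend on $\lambda$. The order of the term $\sigma^2\eps^2$ cannot be improved, by the usual two-point argument \cite{cgr}. Indeed, $\mathcal N(\mu_i,\sigma^2)$ and $\mathcal N(\mu_i+\sigma\eps,\sigma^2)$ are at total variation distance at most $\eps$, so they can be contaminated into the same law. For one of these two mean vectors, any estimator has loss at least $\sigma^2\eps^2/4$ with probability at least $1/2$. Both have the same $R^*$ when $S_1$ contains the constants.

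\section{Lower bounds}

In this section there is a single model $S$ of dimension $d$, with $\mu\in S$, and $\sigma=1$ is known.

\subsection{Models of fixed dimension}

Theorem \ref{main} has no analogue in fixed dimension, even with a constant factor. This is classical in spirit \cite{bic,rie}, and we include a proof to complete the picture. For a sequence of estimators define
$$\mathcal R(\rho)=\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup E\min\{T,\ (n/d)\|\widehat\mu-\mu\|^2\},$$
where the supremum is over $\mu\in S$ and all $Q_i$, with $\eps=\rho\sqrt{d/n}$. In the settings of Proposition \ref{pilot} with $d\to\infty$, Theorem \ref{main}(b) gives $\mathcal R(\rho)\le M_H(\rho)$ for every $\rho\ge0$.

\begin{proposition}
Let $d$ be fixed and let $S$ contain the constants. If $\mathcal R(0)\le1$, then $\mathcal R(\rho)=\infty$ for every $\rho>0$.
\end{proposition}

\begin{proof}
Let $\theta,\widehat\theta,X\in\mathbb R^d$ be the coordinates of the projections of $\mu,\widehat\mu,Y$ in a Euclidean orthonormal basis of $S$. Then $n\|\widehat\mu-\mu\|^2\ge|\widehat\theta-\theta|^2$. Give $\theta$ the prior $\mathcal N(0,\tau^2I_d)$ and put $\lambda=\tau^2/(1+\tau^2)$.

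For clean data the posterior is $\mathcal N(\lambda X,\lambda I_d)$. The posterior mean of $\min\{Td,|\widehat\theta-\theta|^2\}$ is a nondecreasing function of $|\widehat\theta-\lambda X|$. As $T\to\infty$, its values at $0$ and $1$ tend to $\lambda d$ and $\lambda d+1$. Thus $\mathcal R(0)\le1$ implies
$$\limsup_n\Pr(|\widehat\theta-\lambda X|>1)\le(1-\lambda)d.$$

Now take $Q_i=\mathcal N(A,1)$. The likelihood ratio with respect to clean data has second moment at most $\exp(\rho^2de^{A^2})$. By the Cauchy--Schwarz inequality, if $\tau$ is large enough, the same event has probability at most $1/10$ under contamination for large $n$. But $X-\theta$ now has mean of length $\rho A\sqrt d$ and covariance $(1+o(1))I_d$, while $E|(1-\lambda)\theta|^2\le d$. Hence $|\widehat\theta-\theta|\ge(\rho A/2-C)\sqrt d$ with probability at least $1/2$. Since $A$ is arbitrary, $\mathcal R(\rho)=\infty$.
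\end{proof}

\subsection{Arbitrary estimators in the one-way layout}

Hampel's bound is a minimum over score functions. The next theorem shows that, among guarantees valid for all the designs of Section \ref{pilots}, very little can be gained by any other method.

\begin{theorem}\label{lower}
Let $S$ be the one-way layout with $d\to\infty$ cells, each of size $N=n/d\to\infty$. Let $\eps=\rho/\sqrt N$ with $\rho>0$ fixed and known. For every sequence of estimators,
$$\sup_{\mu\in S,\ Q_1,\dots,Q_n}\Pr\Big(\|\widehat\mu-\mu\|^2\ge0.98\,\frac dn\,M_H(\rho)\Big)\longrightarrow1.$$
\end{theorem}

\begin{proof}
Let $c,p,K$ be as in Section 2.2 and put $k(z)=z-H_c(z)$. Independently for each cell, draw $\theta\sim\mathcal N(0,\tau^2)$ and a uniform sign $\delta$. Give the cell the mean $\theta/\sqrt N$ and the outlier density $(|k|+\delta k)\phi/K$.

For fixed $(\theta,\delta)$, the law of one observation is differentiable in quadratic mean in $N^{-1/2}$, with score
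$$\theta z+\delta\rho k(z)/K+\rho\{|k(z)|/K-1\}.$$
The experiment of one cell therefore converges to a Gaussian shift experiment. The last term of the score is even and free of $(\theta,\delta)$, so it carries no information in the limit. Moreover, $k(z)=(1-p)z+(pz-H_c(z))$ is an orthogonal decomposition, whose second term has variance $p-cK-p^2$. The limit experiment is thus equivalent to observing
$$U=\theta+\delta t+Z_1,\qquad V=\delta\sqrt s+Z_2,\qquad t^2=\frac{(1-p)^2}{cK},\qquad1+s=\frac{p(1-p)}{cK},$$
with $Z_1,Z_2$ independent standard normal. Note that $M_H(\rho)=1+t^2/(1+s)$.

With $\lambda=\tau^2/(1+\tau^2)$, the Bayes risk for $\theta$ is $\lambda+\lambda^2t^2E\,\mathrm{Var}(\delta\mid U,V)$. As $\tau\to\infty$, it tends to $1+t^2w(s)$, where
$$w(s)=E\,\mathrm{Var}(\delta\mid V)=e^{-s/2}E[1/\cosh(\sqrt sZ)].$$
We claim that $(1+s)w(s)>0.98$.

First we show $s\le0.4$. Sampford's inequality \cite{sam},
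$$1-\Phi(c)\le\frac{4\phi(c)}{3c+\sqrt{c^2+8}},$$
gives $1+s\le p(1+\sqrt{1+8/c^2})/2$. This is at most $1.4$ if $p^2/c^2+0.7p\le0.98$. We use P\'olya's inequality $p^2\le1-e^{-2c^2/\pi}$ \cite{pol}, and the fact that the logarithmic mean is at most two thirds of the geometric mean plus one third of the arithmetic mean \cite{car}. Together with $-p^2/2\le0.32-0.8p$, they give
$$\frac{p^2}{c^2}+0.7p\le\frac2{3\pi}\Big(2\sqrt{1-p^2}+1-\frac{p^2}2+3.3p\Big)\le\frac2{3\pi}\big(1.32+\sqrt{4+2.5^2}\big)<0.96.$$

Next, let $u=s/(1+s)$ and $X\sim\mathcal N(0,u)$. Then
$$w(s)=e^{-s/2}(1+s)^{-1/2}E\exp(X^2/2-\log\cosh X).$$
Jensen's inequality and $\log\cosh x\le x^2/2-x^4/12+x^6/45$ give
$$\log\{(1+s)w(s)\}\ge\frac{\log(1+s)-s}2+\frac{u^2}4-\frac{u^3}3=-\frac{u^3}3-\frac12\sum_{j\ge3}\Big(1-\frac1j\Big)u^j.$$
This is decreasing in $s$ and exceeds $-0.0192$ at $s=0.4$. The claim follows.

We can now fix $\tau$ and $T$ such that the limit Bayes risk for the loss $\min\{T,(\widehat\theta-\theta)^2\}$ exceeds $0.98M_H(\rho)$. By the asymptotic representation theorem \cite[Chapter 9]{vdv} and Fatou's lemma, the lower limit of the one-cell Bayes risks is at least as large.

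Given all the data, the cells are independent. The average of their truncated losses has conditional variance at most $T^2/d$. Its conditional mean is at least the average of the $d$ minimal posterior risks. These are bounded i.i.d.\ variables whose mean is the one-cell Bayes risk. By Chebyshev's inequality, the average loss exceeds $0.98M_H(\rho)$ with probability tending to one under the prior. This average is a lower bound for $(n/d)\|\widehat\mu-\mu\|^2$.
\end{proof}

\section{Conclusions}

In normal regression with contaminated responses, the need to commit to a degree of robustness in advance is a feature of fixed dimension. Once the dimension diverges, the RP tuning parameter can be chosen from the data with no first-order loss relative to an oracle who knows the contamination level. With known scale, the same is true relative to the best of all score functions. The resulting criterion for nested models keeps the efficiency of AIC and has an additional error of the optimal order $\sigma^2\eps^2$.

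The results are asymptotic, concern one-step estimators, and require $\eps\to0$, although at an arbitrarily slow rate. We have not determined whether Hampel's bound, as opposed to the RP bound, can be attained when the scale must be estimated from the contaminated sample. The difficulty is that contamination with density $z^2\phi(z)$ looks, to first order, like a change of scale, so the statistic in (\ref{ruleH}) cannot detect it. Extensions to other i.n.i.d.\ models would require analogues of Lemmas \ref{slope}--\ref{curv}, whose proofs use the normal density.

\begin{thebibliography}{99}

\bibitem{aka} Akaike, H. (1974). A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control}, 19, 716--723.

\bibitem{bbs} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 207, 425--517.

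\bibitem{bbj} Basak, S., Basu, A. and Jones, M. C. (2021). On the `optimal' density power divergence tuning parameter. \emph{J. Appl. Stat.}, 48, 536--556.

\bibitem{bhhj} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.

\bibitem{bic} Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.}, 12, 864--879.

\bibitem{bir} Birnbaum, Z. W. (1942). An inequality for Mill's ratio. \emph{Ann. Math. Statist.}, 13, 245--246.

\bibitem{bn} Burman, P. and Nolan, D. (1995). A general Akaike-type criterion for model selection in robust regression. \emph{Biometrika}, 82, 877--886.

\bibitem{car} Carlson, B. C. (1972). The logarithmic mean. \emph{Amer. Math. Monthly}, 79, 615--618.

\bibitem{cgr} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46, 1932--1960.

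\bibitem{fjmp} Felipe, A., Jaenada, M., Miranda, P. and Pardo, L. (2023). Model selection for independent not identically distributed observations based on R\'enyi's pseudodistances. arXiv preprint.

\bibitem{fe} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.}, 99, 2053--2081.

\bibitem{gy} Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. \emph{Ann. Statist.}, 30, 583--616.

\bibitem{gs} Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J. Amer. Statist. Assoc.}, 86, 1001--1006.

\bibitem{ham} Hampel, F. R. (1974). The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.}, 69, 383--393.

\bibitem{hau} Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica}, 46, 1251--1271.

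\bibitem{hub} Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.

\bibitem{jhhb} Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88, 865--873.

\bibitem{lep} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 454--466.

\bibitem{li} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.}, 15, 958--975.

\bibitem{lg} Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv preprint.

\bibitem{my} Maronna, R. and Yohai, V. (2013). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. arXiv:1311.5187.

\bibitem{pol} P\'olya, G. (1949). Remarks on computing the probability integral in one and two dimensions. \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, 63--78.

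\bibitem{rie} Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.

\bibitem{rkr} Rieder, H., Kohl, M. and Ruckdeschel, P. (2008). The cost of not knowing the radius. \emph{Stat. Methods Appl.}, 17, 13--40.

\bibitem{rs} Ronchetti, E. and Staudte, R. G. (1994). A robust version of Mallows's $C_p$. \emph{J. Amer. Statist. Assoc.}, 89, 550--559.

\bibitem{roy} Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

\bibitem{sam} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24, 130--132.

\bibitem{sch} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14, 1139--1151.

\bibitem{shi} Shibata, R. (1981). An optimal selection of regression variables. \emph{Biometrika}, 68, 45--54.

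\bibitem{sy} Sugasawa, S. and Yonekura, S. (2021). On selection criteria for the tuning parameter in robust divergence. \emph{Entropy}, 23, 1147.

\bibitem{tal} Talagrand, M. (1996). A new look at independence. \emph{Ann. Probab.}, 24, 1--34.

\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{wj} Warwick, J. and Jones, M. C. (2005). Choosing a robustness tuning parameter. \emph{J. Stat. Comput. Simul.}, 75, 581--588.

\bibitem{whi} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50, 1--25.

\end{thebibliography}

\end{document}
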